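# A Communication Threshold for Distributed Reinforcement Learning in Decentralized POMDPs with Three or More Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed reinforcement learning lets the agents of a decentralized POMDP (Dec-POMDP) compute their own policies without a model. Turn-taking methods allow the agents a few signals during learning, whereas centralized training lets them share all their experience. We ask what intermediate amounts of communication can achieve. Let $X$ be the number of observation sequences of one agent. Fix $n\ge3$ agents with two actions each, a horizon of at least two, and a sufficiently small accuracy. By a standard argument, $O(X)$ episodes suffice to learn a near-optimal joint policy if the agents may send $O(X\log X)$ one-bit signals. We prove that with up to a small multiple of $X/\log^2X$ signals, every algorithm needs $\Omega((X/\log X)^{n-1})$ episodes in the worst case. The signals are broadcast between episodes and may be fully interactive and timed by the data. Shared randomness and computation are unlimited. The sample complexity therefore drops by a factor of at least $X^{n-2}$, up to logarithms, while the communication budget grows by only a polylogarithmic factor.

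## Introduction

A Dec-POMDP describes a team whose members act on private observations to earn a common reward. Finite-horizon planning is NEXP-complete even when the model is given (Bernstein et al. 2002), and often the model is unknown. Reinforcement learning removes the need for a model, but its cost depends on who sees the data. Sample bounds are known for a central learner that sees every trajectory (Kearns, Mansour, and Ng 1999; Zhang et al. 2021). Agents that observe a common state can also learn optimal behavior without communicating (Yongacoglu, Arslan, and Yüksel 2019; Xu, Bi, and Chang 2026). Neither line of work covers agents whose observations stay private during learning.

Banerjee et al. (2012) addressed this case with MCQ-ALT, in which agents take turns learning best responses and signal when a turn ends. Banerjee (2013) reduced its sample cost by pruning the experience tree, and noted that the alternation appears to settle on suboptimal equilibria in some domains. Both algorithms use signals that are available only during learning. They raise a more basic question: can a modest amount of such signalling replace centralized training?

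We show that for three or more agents it cannot, and we locate the necessary amount up to logarithmic factors at fixed horizon and small fixed accuracy. A policy takes about $X$ bits to describe. Until the budget is nearly that large, the worst-case sample complexity is at least $X^{n-1}$, up to logarithms. Slightly above it, the agents can pool their data and learn from $O(X)$ episodes. In particular, a turn-taking scheme for three or more agents needs nearly $X$ turns or nearly $X^{n-1}$ episodes to guarantee a near-optimal joint policy, whatever its pruning and stopping rules. The lower bound holds at every horizon $T\ge2$, and $X$ is exponential in $T$.

## Decentralized POMDP

A Dec-POMDP with horizon $T$ has the following components.

- There are $n$ agents, each with a finite action set $A$ and a finite observation set $\Omega$, where $|\Omega|\ge2$.
- A finite set $S$ of hidden states contains a start state.
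- The next state is drawn from $P(s'\mid s,\vec a)$, and the joint observation from $O(\vec\omega\mid s',\vec a)$.
- All agents receive the reward $R(s,\vec a)$. We scale the total reward of an episode to lie in $[0,1]$.

A policy chooses an agent's actions from its own earlier actions and observations. A joint policy is *$\varepsilon$-optimal* if its expected total reward is within $\varepsilon$ of the maximum. Before its last action, an agent has seen one of
$$X=|\Omega|^{T-1}$$
observation sequences. We identify these with $[X]=\{1,\dots,X\}$.

## Reinforcement Learning with Signals

The agents know the size of the problem, but not $P$, $O$ or $R$. During learning, each sees its own actions and observations and the common rewards. They may use private and shared randomness.

Before, between and after episodes, any agent may broadcast a one-bit *signal*. If several wish to send, the lowest-numbered one goes first, and all then reconsider. Play continues when nobody wishes to send. Everyone sees the sender and the time of a signal, and silence is free.

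An *$(N,B)$-learner* uses $N$ episodes and at most $B$ signals, after which each agent outputs its own policy. An algorithm with a data-dependent stopping rule is covered by cutting it off at these budgets.

### Pooling: The Algorithm

With enough signals, the agents can run the importance sampling method of Kearns, Mansour, and Ng (1999). Let $W=|A|^{nT}$.

**Algorithm 1** POOL($N$)

1. Play uniformly random actions for $N$ episodes.
2. Broadcast all actions and observations.
3. Score each deterministic joint policy $\pi$ by the average of $W\cdot\mathbf 1\{\text{all actions agree with }\pi\}\cdot(\text{total reward})$.
4. Output one's own part of the lexicographically first maximizer.

Call a problem *terminal* if only the last joint action has any effect. For a class of terminal problems, compare only the last actions in step 3 and take $W=|A|^n$.

**Proposition 1.** *Let $\varepsilon,\Delta\in(0,1)$ and $N=\lceil10W\varepsilon^{-2}(2nX\ln|A|+\ln(2/\Delta))\rceil$. Then POOL outputs an $\varepsilon$-optimal joint policy with probability at least $1-\Delta$, using at most $nT\lceil\log_2(|A||\Omega|)\rceil N$ signals.*

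**Proof:** Each score is an average of unbiased estimates that lie in $[0,W]$ and have variance at most $W$. By Bernstein's inequality, its error exceeds $\varepsilon/2$ with probability at most $2e^{-N\varepsilon^2/(10W)}$. There are at most $|A|^{2nX}$ deterministic joint policies, and one of them is optimal. A union bound completes the proof. ∎

## Hidden Sign Dec-POMDPs

The lower bound uses terminal problems with $A=\{\pm1\}$. They are indexed by hidden vectors $u_1,\dots,u_n\in\{\pm1\}^X$ and have a bias $\gamma=4\varepsilon$.

All observations are independent and uniform, and the state records them. Agent $i$ therefore reaches the last step with a uniform history $\theta_i\in[X]$. The last state also contains a hidden sign $s$ with conditional mean $\gamma\prod_iu_i(\theta_i)$. The only reward is $(1+r)/2$, where $r=s\prod_ia_i$ and $a_i$ is the last action of agent $i$.

If agent $i$ has expected last action $f_i(x)$ on history $x$, the joint policy has value
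$$\frac12+\frac\gamma2\prod_i\rho_i,\qquad \rho_i=\frac1X\sum_xf_i(x)u_i(x).\tag{1}$$
We call $\rho_i$ the *overlap* of agent $i$. The optimal value is $(1+\gamma)/2$.

An uninformed agent has overlap about $X^{-1/2}$. While its teammates are uninformed, an agent's own data carry a bias of only about $\gamma X^{-(n-1)/2}$. The difficulty is to show that signals cannot raise the overlaps. Counting information is not enough, because $B$ suitable bits about $u_i$ would give overlap about $\sqrt{B/X}$, and signals do reveal information about $u$. We show that the agents cannot obtain bits of this useful kind.

Among related techniques, tracking overlaps during a burn-in period appears in nonlinear bandits (Huang et al. 2021; Rajaraman et al. 2023). Lemma 2 is an analogue, for many parties and history-dependent correlations, of the two-sided inequality of Chakrabarti and Regev (2012). Absorbing a correlation into shared randomness, as in Lemma 3, follows Hadar et al. (2019). Lemma 4 uses the density-restoring partition of Göös, Pitassi, and Watson (2017). Lemma 6 is an adaptive counterpart of the level-$k$ inequality for global functions (Keller, Lifshitz, and Marcus 2023), proved by symmetrization in the spirit of Bourgain (1999). The Fourier accounting is closest to streaming lower bounds for Max-Cut (Kapralov and Krachun 2019; Fei, Minzer, and Wang 2025). In those problems, players hold whole constraints and cannot affect the data. Here every sample is split among the agents, and their private actions affect a reward that all of them see for free.

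## Analysis

Let $n\ge3$. Fix the random seeds of an $(N,B)$-learner and draw $u$ uniformly. Subscripts $i,j$ denote agents, and $t$ denotes an episode. Define
$$b_0=n(B+1)\lceil\log_2(2N+3)\rceil,\qquad b=3b_0+14,\qquad K=e\cdot3^{4n},$$
$$\Gamma=(2K)^n\gamma,\qquad \tau^2=\frac{4\ln(400n(N+1))}{X},\qquad \kappa=22\cdot16^n\gamma^2\tau^2 .$$
Until Theorem 8 we assume
$$\tau\le\tfrac12,\quad n\Gamma\le\tfrac14,\quad 3n\Gamma b\le\tfrac X{1000},\quad \kappa b\le\tfrac1{100},\quad (2n+1)\gamma\tau^{n-1}\sqrt N\le\tfrac1{20}.\tag{2}$$

### Derivation of the Auxiliary Processes

In episode $t$, the last action of agent $i$ is $f_i^t(\theta_i^t)$. The map $f_i^t:[X]\to\{\pm1\}$ is determined by the agent's earlier histories, the earlier rewards and the earlier signals. Let $f_i^{N+1}:[X]\to[-1,1]$ describe its output, and let $\rho_i^t$ be the overlap of $f_i^t$. Our goal is to bound the probability of
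$$\mathcal E=\{|\rho_i^t|>\tau\text{ for some }i\text{ and some }t\le N+1\}.$$

Let $\mathbb Q$ be the law under which $u$, all $\theta_i^t$ and all reward signs $r_t$ are independent and uniform. Put
$$\eta_i^t=f_i^t(\theta_i^t)u_i(\theta_i^t)-\rho_i^t,\qquad \bar\rho_i^t=\rho_i^t\,\mathbf 1\{|\rho_i^t|\le\tau\}.$$
Then $|\eta_i^t|\le2$, and under $\mathbb Q$ it has mean zero given $u$ and the past. Expand
$$\prod_i(\eta_i^t+\bar\rho_i^t)=G_t^{\rm full}+G_t^{\rm mid}+G_t^{\rm low}.$$
The three parts collect the terms with $n$ factors $\eta$, with between $2$ and $n-1$ such factors, and with at most one, respectively.

We use the following laws. Each has density $\prod_t(1+\gamma r_tG_t)$ with respect to $\mathbb Q$.

| Law | $G_t$ |
|---|---|
| $\mathbb P$, the true law | $\prod_i(\eta_i^t+\rho_i^t)$ |
| $\mathbb P_*$ | $G_t^{\rm full}+G_t^{\rm mid}+G_t^{\rm low}$ |
| $\mathbb P_\pm$ | $G_t^{\rm full}\pm G_t^{\rm mid}$ |
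| $\mathbb P_0$ | $G_t^{\rm full}$ |

These are probability laws, since $G_t$ does not depend on $r_t$ or on later episodes, and $|\gamma G_t|\le3^n\gamma\le1/2$.

Fix the whole sequence $r$, and regard $(\theta_i^t)_{t\le N}$ as the input of agent $i$. The signals can then be computed by an ordinary broadcast protocol of at most $b_0$ bits. To find the next signal, each agent announces when it would next send, and what bit, if nobody else sent anything further. This announcement has at most $2N+3$ possible values.

The protocol does not depend on $u$. It has at most $2^{b_0}$ leaves, and each leaf is a *rectangle*, meaning a product of sets of individual inputs. When working on a leaf, we *freeze* its signals by substituting them into the agents' rules. Each $f_i^t$ then becomes a function of agent $i$'s earlier histories alone, defined on all inputs.

### Weak Correlations

The first lemma shows that a correlation of strength $z$, averaged over its two signs, can reduce the probability of a rectangle only at second order in $z$.

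**Lemma 2.** *Let $n$ agents hold independent sequences of $N$ symbols from finite alphabets, with laws $\mu_i$. Let $J$ range over $\ell$ indices, each having two designated agents. Let $Y_i^{t,J}\in[-1,1]$ depend on agent $i$'s first $t$ symbols. If $i$ is designated for $J$, assume that $Y_i^{t,J}$ has mean zero given the first $t-1$ symbols.*

*Put $g_t=\sum_J\prod_iY_i^{t,J}$, and let $\mu^z$ have density $\prod_t(1+zg_t)$ with respect to $\mu=\prod_i\mu_i$. For $|z|\le1/(8\ell)$ and every rectangle $C=\prod_iC_i$,*
$$\mu^z(C)+\mu^{-z}(C)\ge2\mu(C)^{1+22\ell^2z^2}.$$

**Proof:** Assume $\mu(C)=e^{-\beta}>0$. Let $\nu_i=\mu_i(\cdot\mid C_i)$ and $\nu=\prod_i\nu_i$, and let $\|\cdot\|$ denote the $L^2(\nu)$ norm. Define $d_i^{t,J}=E_\nu[Y_i^{t,J}\mid\text{symbols before }t]$. For the designated agents $a,a'$ of $J$, Pinsker's inequality and the chain rule for relative entropy give
$$\sum_t\big(\|d_a^{t,J}\|^2+\|d_{a'}^{t,J}\|^2\big)\le2\beta.\tag{3}$$

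Set $\tilde Y=Y-d$ for designated agents and $\tilde Y=Y$ for the others. Define $\tilde g_t$ from $\tilde Y$, so that $|z\tilde g_t|\le1/2$. Let $\nu^z$ have density $\prod_t(1+z\tilde g_t)$ with respect to $\nu$.

For every $i$, each term of $\tilde g_t$ contains a centered factor belonging to an agent other than $i$. Summing out the other agents' symbols at time $t$ therefore removes $\tilde g_t$. Thus $\nu^z$ is a probability law, and its marginal for each agent is still $\nu_i$.

We claim that for any functions $\varphi_i$ of the individual sequences,
$$\Big|E_{\nu^z}\prod_i\varphi_i-E_\nu\prod_i\varphi_i\Big|\le2\ell|z|\prod_i\|\varphi_i\|.\tag{4}$$
Let $\Lambda<\infty$ be the least constant such that $|E_{\nu^z}\prod_i\varphi_i|\le\Lambda\prod_i\|\varphi_i\|$ for all such functions. Put $\varphi_i^{t,J}=E_\nu[\varphi_i\tilde Y_i^{t,J}\mid\text{symbols before }t]$. The identity
$$\prod_t(1+z\tilde g_t)=1+z\sum_t\tilde g_t\prod_{t'<t}(1+z\tilde g_{t'})$$
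shows that the difference in (4) equals $z\sum_{t,J}E_{\nu^z}\prod_i\varphi_i^{t,J}$.

For a designated agent, $\tilde Y_i^{t,J}$ has conditional mean zero and conditional second moment at most one. Hence $\|\varphi_i^{t,J}\|$ is at most the norm of the $t$-th martingale increment of $\varphi_i$, and $\sum_t\|\varphi_i^{t,J}\|^2\le\|\varphi_i\|^2$. For any other agent, $\|\varphi_i^{t,J}\|\le\|\varphi_i\|$. By Cauchy–Schwarz in $t$, the difference is at most $\ell|z|\Lambda\prod_i\|\varphi_i\|$ in absolute value. It follows that $\Lambda\le1+\Lambda/8$, so $\Lambda\le2$, and (4) holds.

Next, Jensen's inequality gives
$$\ln\frac{\mu^z(C)}{\mu(C)}\ge-\sum_tE_{\nu^z}\ln\frac{1+z\tilde g_t}{1+zg_t}.$$
Use $x\ln(x/y)\le(x-y)+(x-y)^2/y$. Conditional on the past, the $t$-th expectation is at most
$$-z\bar g_t+2z^2E_\nu[(\tilde g_t-g_t)^2\mid\text{past}],\qquad\text{where }\bar g_t=\sum_J\prod_id_i^{t,J}.$$
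Since $|\tilde Y_a\tilde Y_{a'}-Y_aY_{a'}|\le2|d_a|+|d_{a'}|$, we have
$$(\tilde g_t-g_t)^2\le5\ell\sum_J\big((d_a^{t,J})^2+(d_{a'}^{t,J})^2\big).$$
The marginals of $\nu^z$ and $\nu$ agree, so by (3) the second-order terms total at most $20\ell^2z^2\beta$.

Applying (4) with $\varphi_i=d_i^{t,J}$, and then (3), gives $\sum_t|E_{\nu^z}\bar g_t-E_\nu\bar g_t|\le2\ell^2|z|\beta$. Therefore
$$\ln\frac{\mu^z(C)}{\mu(C)}\ge z\sum_tE_\nu\bar g_t-22\ell^2z^2\beta .$$
The coefficient of $z$ does not depend on $z$. Exponentiate, add the bounds for $z$ and $-z$, and use $\cosh\ge1$. ∎

This lets us pass from the true process to $\mathbb P_0$. The low terms are removed at a cost that grows with the number of episodes. The middle terms are removed at a cost governed by the number of signals.

**Lemma 3.** $\mathbb P(\mathcal E)\le2\,\mathbb P_0(\mathcal E)+0.08$.

**Proof:** The densities of $\mathbb P$ and $\mathbb P_*$ agree outside $\mathcal E$, so $\mathbb P(\mathcal E)=\mathbb P_*(\mathcal E)$. Also $|G_t^{\rm low}|\le(2n+1)\tau^{n-1}$. Bounding each conditional relative entropy by the $\chi^2$ divergence gives
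$$\mathrm{KL}(\mathbb P_*\|\mathbb P_+)\le2N\gamma^2(2n+1)^2\tau^{2(n-1)}.$$
By Pinsker's inequality and (2), $\mathbb P(\mathcal E)\le\mathbb P_+(\mathcal E)+0.05$.

Now fix $u$, $r$ and a leaf, and freeze the signals. The part $C$ of the leaf outside $\mathcal E$ is a rectangle. Write $\mathbb P_0(C)$ and $\mathbb P_\pm(C)$ for the integrals of the densities over $C$ with respect to uniform histories.

Independently for each $t$, toss a fair coin and draw signs $(s_i^t)_{i\le n}$ uniformly subject to $\prod_is_i^t=r_t$. Let $\alpha=(2\gamma)^{1/n}<1/2$. For $\zeta\in\{0,\pm1\}$,
$$\prod_t\big(1+\gamma r_t(G_t^{\rm full}+\zeta G_t^{\rm mid})\big)
=E_{\rm coins,\,signs}\Big[\prod_i\prod_{t\ \rm heads}(1+\alpha s_i^t\eta_i^t)\prod_{t\ \rm tails}(1+2\zeta\gamma r_tG_t^{\rm mid})\Big].$$

Fix the coins and signs. The factors for heads define independent probability laws $\mu_i$. Under $\mu_i$, the variable $\eta_i^t$ remains conditionally centered at every tails time.

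Apply Lemma 2 with $z=2^n\gamma\tau$. Let $J$ range over the sets of between $2$ and $n-1$ agents, and designate two members of each. At heads times take all $Y$ to be zero. At tails times take $Y_i^{t,J}=\eta_i^t/2$ for $i\in J$ and $\bar\rho_i^t/\tau$ otherwise. The remaining coefficient has magnitude at most one and is absorbed into one factor. Here $\ell\le2^n$, so $z\le1/(8\ell)$ and $22\ell^2z^2\le\kappa$.

For $p\in[0,1]$ we have $p^{1+\kappa}\ge e^{-\kappa b}(p-e^{-b})$. Averaging over coins and signs therefore gives
$$\mathbb P_+(C)+\mathbb P_-(C)\ge2e^{-\kappa b}\big(\mathbb P_0(C)-e^{-b}\big).$$
Sum over the leaves, average over $u$ and $r$, and take complements. This yields
$$\mathbb P_+(\mathcal E)+\mathbb P_-(\mathcal E)\le2\big(\mathbb P_0(\mathcal E)+\kappa b+2^{b_0}e^{-b}\big)\le2\,\mathbb P_0(\mathcal E)+0.03.\qquad∎$$

### Claimed Episodes

It remains to analyze $\mathbb P_0$. Give each agent a dummy history $\hat\theta_i^t$ in every episode. The dummies are independent and uniform under $\mathbb Q$, and the learner never uses them. Replace $\eta_i^t$ in the density of $\mathbb P_0$ by
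$$\hat\eta_i^t=f_i^t(\theta_i^t)u_i(\theta_i^t)-f_i^t(\hat\theta_i^t)u_i(\hat\theta_i^t).$$
Averaging over the dummies recovers the original density, so $\mathbb P_0(\mathcal E)$ is unchanged. From now on, the *symbol* of agent $i$ in episode $t$ is the pair $(\theta_i^t,\hat\theta_i^t)\in[X]^2$.

For each fixed $r$ we refine the broadcast protocol. The refinement is used only in the analysis. It maintains a rectangle $\prod_iC_i$ and sets $I_i$ of episodes at which agent $i$'s symbols are public. The episodes in $I=\bigcup_iI_i$ are *claimed*. Between moves, the uniform law on each $C_i$ is *dense*:
$$\Pr(\text{the symbols on }U\text{ take specified values})\le(K/X^2)^{|U|}\quad\text{for all }U\subseteq[N]\setminus I_i.\tag{5}$$
Initially the rectangle is the whole space and $I$ is empty. A *move* by agent $i$ has three stages.

1. It reveals its symbols on $I\setminus I_i$ and sets $I_i=I$.
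2. It sends one bit.
3. It partitions its current set $C_i$ as follows. In the part of $C_i$ not yet removed, choose an inclusion-maximal $U\subseteq[N]\setminus I$ on which some assignment has probability at least $(K/X^2)^{|U|}$. The empty set always meets this condition. Remove the inputs with that assignment as the next cell, and repeat. The agent announces its cell and adds the corresponding $U$ to $I_i$.

Maximality restores (5). Each claimed episode is claimed by exactly one agent.

We first send the bits of the original protocol by such moves. Then, while a bit $f_i^t(\theta_i^t)$ or $f_i^t(\hat\theta_i^t)$ with $t\in I$ is unsent, its owner sends it by a move. The process ends after at most $b_0+2n|I|$ moves, with $I_i=I$ for every $i$.

Define
$$D=\sum_i\ln\frac{X^{2(N-|I_i|)}}{|C_i|},$$
in which every summand is nonnegative. Call a final leaf *good* if $D+|I|\le b$.

**Lemma 4.** $\mathbb Q(\text{good})\ge0.999$.

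**Proof:** Let $\delta D$ be the change of $D$ in one stage. Summing over outcomes gives $Ee^{\delta D}\le1$ in stage 1 and $Ee^{\delta D}\le2$ in stage 2.

In stage 3, let cell $k$ have probability $p_k$ and episode set $U_k$, and let $\bar p_k=\sum_{k'\ge k}p_{k'}$. By construction $p_k\ge\bar p_k(K/X^2)^{|U_k|}$, so $e^{\delta D}K^{|U_k|}\le1/\bar p_k$. Moreover, $\sum_kp_k\bar p_k^{-1/2}\le\int_0^1x^{-1/2}dx=2$.

Since $2\sqrt2<3$, the quantity $e^{D/2}K^{|I|/2}3^{-\#\text{moves}}$ is a supermartingale over moves. The bound on the number of moves and the choice of $K$ give $Ee^{(D+|I|)/2}\le3^{b_0}$ at the end. By Markov's inequality, a leaf fails to be good with probability at most $3^{b_0}e^{-b/2}\le e^{-7}$. ∎

Write
$$m_i=\frac1X\sum_xu_i(x),\qquad M=\sum_im_i^2 .$$
Because $n\ge3$, every agent has at least two teammates, and so
$$\prod_{j\ne i}|m_j|\le M\quad\text{for every }i.\tag{6}$$

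A *character* is a product of coordinates of $u$. Call a function of $u$ *positive* if it is a nonnegative combination of characters. Products of positive functions are positive, and positive functions have nonnegative mean. We write $E_u$ for the mean over uniform $u$.

On a final leaf, the claimed episodes contribute to the density a factor $F_I$ that depends only on $u$. Removing the reward and action signs from it gives
$$F_I^+=\prod_{t\in I}\Big(1+\gamma\prod_i\big(u_i(\theta_i^t)+u_i(\hat\theta_i^t)\big)\Big).$$
This function is positive and pointwise nonnegative. Expanding both products shows that, for every character $\chi$,
$$|E_u[F_I\chi]|\le E_u[F_I^+\chi],\qquad|E_uF_I-1|\le E_uF_I^+-1.\tag{7}$$

**Lemma 5.** *If $h$ is a fixed function that is positive and pointwise nonnegative, then*
$$E_{\mathbb Q}\big[\mathbf 1_{\rm good}\,E_u[F_I^+h]\big]\le E_u[h\,e^{\Gamma bM}].$$

**Proof:** During the refinement, for $t\in I$ let $v_i^t=u_i(\theta_i^t)+u_i(\hat\theta_i^t)$ if $t\in I_i$, and $v_i^t=2Km_i$ otherwise. Define
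$$V=E_u\Big[h\,(1+\Gamma M)^{b-|I|}\prod_{t\in I}\Big(1+\gamma\prod_iv_i^t\Big)\Big]$$
while $|I|\le b$, and $V=0$ afterwards. Every factor is positive. Every factor is also pointwise nonnegative, since $\gamma(2K)^n\le1$.

In stage 1, expand the product over the episodes being revealed. For a subset $U$ of them and any fixed positive function $h'$, condition (5) gives
$$E_{\rm symbols}\,E_u\Big[h'\prod_{t\in U}\big(u_i(\theta_i^t)+u_i(\hat\theta_i^t)\big)\Big]\le E_u\big[h'(2Km_i)^{|U|}\big].$$
Indeed, the inner mean is nonnegative for every assignment, and each assignment has at most $K^{|U|}$ times its uniform probability. Thus stage 1 does not increase $V$ in expectation.

Stage 2 leaves $V$ unchanged. In stage 3, each new claim replaces one factor $1+\Gamma M$ by $1+\gamma v_i^t\prod_{j\ne i}2Km_j$, which is pointwise no larger by (6).

Hence $V$ is a nonnegative supermartingale. It starts at $E_u[h(1+\Gamma M)^b]$, and on a good leaf it ends at no less than $E_u[F_I^+h]$. ∎

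Informally, the agent who claims an episode may select its own history there, but at least two other histories remain nearly random. Each claim therefore costs a factor $1+O(M)$, and $M$ is typically of order $1/X$. This is why the threshold lies near $X$.

### Unclaimed Episodes

Fix a good leaf and an agent, whose index we omit. For $U\subseteq[N]\setminus I$ and $x\in[X]^U$, define
$$\Phi(U,x)=E\prod_{t\in U}f^t(x_t)\big(\mathbf 1\{\theta^t=x_t\}-\mathbf 1\{\hat\theta^t=x_t\}\big),$$
where the agent's input is uniform on its side of the leaf. By (5),
$$|\Phi(U,x)|\le(2K/X)^{|U|}.\tag{8}$$
This remains true if a further factor of magnitude at most one is placed inside the expectation.

We also need a bound that does not grow with the number of sets $U$. We use the following inequality (Rio 2009): for $q\ge2$, martingale differences $\xi_t$ satisfy $\|\sum_t\xi_t\|_q^2\le(q-1)\sum_t\|\xi_t\|_q^2$.

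**Lemma 6.** *For every integer $k\ge1$ and real $q\ge2$,*
$$\sum_{|U|=k}\sum_x\Phi(U,x)^2\le(4Kq/X)^ke^{2b/q}.$$

**Proof:** For unclaimed $t$, draw independent uniform signs $\sigma_t$, and set $y^t_{\sigma_t}=\theta^t$ and $y^t_{-\sigma_t}=\hat\theta^t$. Since $D\le b$, the pair $(y,\sigma)$ has density at most $e^b$ with respect to the uniform law. Let $\psi(y)$ be the marginal density of $y$. The conditional density of $\sigma$ is then at most $e^b/\psi(y)$, and $E[1/\psi(y)]\le1$.

Given $y$, each $f^t$ depends only on earlier signs. For $|U|=k$ and $\omega\in\{\pm1\}^U$, put
$$H_{U,\omega}=\prod_{t\in U}\sigma_tf^t(y^t_{\omega_t}),\qquad\Psi_{U,\omega}=E[H_{U,\omega}\mid y].$$
Under uniform $\sigma$, any coefficients $c_{U,\omega}$ satisfy
$$\Big\|\sum c_{U,\omega}H_{U,\omega}\Big\|_q^2\le(2q)^k\sum c_{U,\omega}^2 .$$
To see this, group the terms by the largest element $t$ of $U$. The groups are martingale differences. Each group is a sum of two expressions of degree $k-1$, one for each value of $\omega_t$, multiplied by signs. Rio's inequality and induction on $k$ give the bound.

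Take $c=\Psi$. Hölder's inequality and the bound on the conditional density give
$$\sum\Psi_{U,\omega}^2\le\big(e^b/\psi(y)\big)^{1/q}(2q)^{k/2}\Big(\sum\Psi_{U,\omega}^2\Big)^{1/2}.$$
By Jensen's inequality, $E\sum\Psi_{U,\omega}^2\le(2q)^ke^{2b/q}$.

Let $\mathcal A(U,\omega,x)$ be the event that $y^t_{\omega_t}=x_t$ for all $t\in U$. It has probability at most $(K/X)^k$ by (5), and
$$\Phi(U,x)=\sum_\omega\Big(\prod_{t\in U}\omega_t\Big)E\big[\mathbf 1_{\mathcal A(U,\omega,x)}\Psi_{U,\omega}\big].$$
Cauchy–Schwarz gives $\Phi(U,x)^2\le(2K/X)^k\sum_\omega E[\mathbf 1_{\mathcal A(U,\omega,x)}\Psi_{U,\omega}^2]$. Sum over $x$ and $U$. ∎

**Lemma 7.** $\mathbb P_0(\mathcal E)\le0.01$.

**Proof:** Fix an agent $i$, a time $t_0\le N+1$ and an integer $p\ge0$. Write $\rho=\rho_i^{t_0}$. For a tuple $x$ of histories, let $u_j[x]$ be the product of the corresponding coordinates of $u_j$. If $w$ is uniform in $[X]^{2p}$, then $\rho^{2p}=E_w\,f_i^{t_0}[w]\,u_i[w]$.

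Fix $r$ and a good leaf. Let $Z_p$ be the conditional $\mathbb Q$-expectation of $\rho^{2p}$ times the density of $\mathbb P_0$. Under this conditioning, $u$ is uniform and independent of the agents' inputs, which are themselves independent. Expanding over the unclaimed episodes gives
$$Z_p=\sum_{U\subseteq[N]\setminus I}\Big(\prod_{t\in U}\gamma r_t\Big)E_w\sum_{x_1,\dots,x_n}\Big(\prod_j\Phi_j(U,x_j)\Big)E_u\Big[F_I\,u_i[w]\prod_ju_j[x_j]\Big].$$
Here $\Phi_i$ carries the additional factor $f_i^{t_0}[w]$ inside its expectation.

Consider the terms with $|U|=k\ge1$. Take absolute values and replace $F_I$ by $F_I^+$ using (7). Choose two agents $a,a'$ other than $i$. Use $|\Phi_a\Phi_{a'}|\le(\Phi_a^2+\Phi_{a'}^2)/2$ for these two, and (8) for the other $n-2$.

In the part containing $\Phi_a^2$, average the last factor over $w$ and sum it over all $x_j$ with $j\ne a$. The result is
$$X^{(n-1)k}E_u\Big[F_I^+m_i^{2p}\,u_a[x_a]\prod_{j\ne a}m_j^k\Big]\le X^{(n-1)k}E_u\big[F_I^+m_i^{2p}M^k\big],$$
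by (6). The right side does not depend on $U$ or $x_a$. The same argument applies to $a'$.

Now apply Lemma 6 with $q=q_k=\max(2,b/k)$, so that $e^{2b/q}\le e^{2k}$. The powers of $X$ cancel, and $(2K)^{n-2}\cdot4Ke^2\le(2K)^n$. The terms with $|U|=k$ therefore contribute at most
$$(\Gamma q_k)^kE_u\big[F_I^+m_i^{2p}M^k\big]$$
in absolute value. The term $U=\emptyset$ contributes at most $E_u[F_I^+m_i^{2p}]$.

We have $q_k^k\le2^k+b^k/k!$ and $\Gamma M\le1/4$. Hence, pointwise,
$$1+\sum_{k\ge1}(\Gamma q_kM)^k\le4\Gamma M+e^{\Gamma bM}\le e^{2\Gamma bM}.$$
Using also the second part of (7), we obtain
$$Z_p\le E_u\big[F_I^+m_i^{2p}e^{2\Gamma bM}\big],\qquad Z_0\ge2-E_u\big[F_I^+e^{2\Gamma bM}\big].$$
Averaging over $r$ and the good leaves, Lemma 5 gives
$$E_{\mathbb P_0}[\rho^{2p}\mathbf 1_{\rm good}]\le E_u\big[m_i^{2p}e^{3\Gamma bM}\big],\qquad
\mathbb P_0(\text{good})\ge2\,\mathbb Q(\text{good})-E_ue^{3\Gamma bM}.\tag{9}$$

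The $m_j$ are independent averages of $X$ uniform signs. They satisfy the standard bound $E_ue^{\lambda Xm_j^2}\le(1-2\lambda)^{-1/2}$ for $0\le\lambda<1/2$. By (2), $E_ue^{3\Gamma bM}\le1.002$. Lemma 4 then gives $\mathbb P_0(\text{good})\ge0.996$.

Summing the first bound in (9) over the exponential series gives
$$E_{\mathbb P_0}\big[e^{X\rho^2/4}\mathbf 1_{\rm good}\big]\le E_u\,e^{Xm_i^2/4+3\Gamma bM}\le2 .$$
By Markov's inequality and a union bound over $i$ and $t_0$,
$$\mathbb P_0(\mathcal E)\le0.004+2n(N+1)e^{-X\tau^2/4}=0.009.\qquad∎$$

### Derivation of the Threshold

**Theorem 8.** *For every $n\ge3$ there is a constant $c>0$ with the following property. Let $T\ge2$, $X=|\Omega|^{T-1}$, $0<\varepsilon\le c$ and $L=\ln(X/\varepsilon)$, and assume $L\le cX$. Suppose that*
$$B+1\le\frac{cX}{\varepsilon L^2}\qquad\text{and}\qquad N\le\frac{cX^{n-1}}{\varepsilon^2L^{n-1}}.$$
*Then for every $(N,B)$-learner there is a terminal Dec-POMDP with two actions per agent on which the learner outputs an $\varepsilon$-optimal joint policy with probability at most $0.1$.*

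**Proof:** We check (2), with implied constants depending only on $n$. The bound on $N$ gives $\ln(N+1)=O(L)$. Hence
$$\tau^2=O(L/X)=O(c),\qquad\Gamma=O(\varepsilon),\qquad b=O\big(cX/(\varepsilon L)\big).$$
It follows that $\Gamma b/X=O(c)$, that $\kappa b=O(c\varepsilon)$, and that $\gamma\tau^{n-1}\sqrt N=O(\sqrt c)$. So (2) holds when $c$ is small enough.

Lemmas 3 and 7 give $\mathbb P(\mathcal E)\le0.1$ for every choice of seeds. Outside $\mathcal E$, equation (1) shows that the output falls short of the optimum by at least $\gamma(1-\tau^n)/2\ge7\varepsilon/4$. The success probability, averaged over the seeds and $u$, is therefore at most $0.1$. It is then at most $0.1$ for some $u$. ∎

For a class of problems, let $N^*(B)$ be the least $N$ such that some $(N,B)$-learner outputs an $\varepsilon$-optimal joint policy with probability at least $2/3$ on every member.

**Corollary 9.** *Fix $n\ge3$, two actions per agent, and a sufficiently small $\varepsilon>0$. Consider either all Dec-POMDPs of a fixed horizon $T\ge2$, or the terminal Dec-POMDPs of any horizon $T\ge2$. There is a constant $c_1$ such that, for all large $X$,*
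$$N^*(B)\ge\frac1{c_1}\Big(\frac X{\ln X}\Big)^{n-1}\quad\text{if }B\le\frac X{c_1\ln^2X},$$
$$N^*(B)\le c_1X\quad\text{if }B\ge c_1X\ln X .$$

**Proof:** The first bound is Theorem 8. For the second, apply Proposition 1 with $\Delta=1/3$. In both classes $W$ is constant and $T\log(|A||\Omega|)=O(\log X)$. ∎

## Conclusion

We have shown that the worst-case sample complexity of distributed learning with three or more agents has a communication threshold. At fixed horizon, two actions and small fixed accuracy, it lies between order $X/\log^2X$ and order $X\log X$ signals. Below it, no scheme of turn-taking, pruning or interactive messaging between episodes avoids $\Omega((X/\log X)^{n-1})$ episodes. Above it, pooling the data needs only $O(X)$.

The result concerns globally near-optimal policies, so it is consistent with the best-response guarantees of MCQ-ALT and its pruned version. It gives no separation for two agents, and we have not proved an upper bound below the threshold. As $\varepsilon$ shrinks, our bounds place the threshold between $X/\varepsilon$ and $X/\varepsilon^2$, up to logarithms. Determining this dependence is a natural next step.
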